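# Faster Learning Algorithms for Multiplicity Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact learning of a multiplicity automaton of size $s$ over any field, with counterexamples of length at most $m$. Bisht, Bshouty and Mazzawi solved this problem with $O(ms^3)$ arithmetic operations. They argued that this is almost optimal, because it is the cost of evaluating the target on all the counterexamples.

We show that a learner can avoid these evaluations. For a fixed alphabet we give a zero-error randomized algorithm whose queries and arithmetic operations together number $O(ms^2+s^3)$ in expectation. We also obtain polynomial savings for large alphabets, and a deterministic trade-off between arithmetic operations and membership queries. Finally, we give a deterministic algorithm that, for a fixed alphabet, divides all three of their bounds (equivalence queries, membership queries and arithmetic operations) by a factor of order $\log\log m$.

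## 1 Introduction

Angluin's algorithm for DFA [1] extends to Multiplicity Automata (MA) over any field [14, 4, 3]. The extension also yields learning algorithms for decision trees, disjoint DNF and classes of polynomials. Its cost has three parts: equivalence queries, membership queries and arithmetic operations.

The best general bounds that we know of are those of Bisht, Bshouty and Mazzawi [5]. Let $s$ be the size of the target, $\Sigma$ the alphabet and $m$ the length of the longest counterexample. Their algorithm uses $s+1$ equivalence queries, $O((|\Sigma|+\log m)s^2)$ membership queries and $O(ms^3)$ operations. With $m^\epsilon s^{2+\epsilon}$ membership queries they save a further logarithmic factor in the operations. They also prove that $\Omega(|\Sigma|s^2)$ queries are necessary. Later work includes another learner based on binary search [11] and learners for tree automata [13].

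The term $ms^3$ comes from running the hypothesis along $s$ counterexamples, at $s^2$ operations per letter. Whether an automaton over a field can be evaluated polynomially faster is left open in [6]. Such a speedup was recently found for Boolean NFA acceptance [10], but we know of none for arbitrary fields. Our fastest algorithm does not evaluate the hypothesis at all. It obtains a proposed run from membership queries and only checks that run.

Our results hold over every field. Below, $\omega<3$ is an exponent for matrix multiplication.

1. **Arithmetic Complexity:** With $s+1$ equivalence queries and $O((|\Sigma|+m)s^2)$ membership queries, $O(ms^2+\min(|\Sigma|,m)s^3)$ expected operations suffice (Theorem 2). For a fixed alphabet and $m\ge s$, this improves the arithmetic complexity of [5] by a factor of $s$. It improves the sum of all three resources by the same factor.
2. **Large Alphabets:** A variant saves a power of $s$ whenever $m\ge s^\epsilon$ and $|\Sigma|\le ms^{1-\epsilon}$ (Theorem 3). If $m\le|\Sigma|$, its query bounds are the same as in [5].
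3. **Deterministic Trade-off:** For $b\le\min(s,m/|\Sigma|)$, we learn with $O((b|\Sigma|+\log m)s^2)$ membership queries and $O(ms^3/b^{3-\omega})$ operations (Theorem 4).
4. **All Three Resources:** For a fixed alphabet we divide all three bounds of [5] by $\Theta(\log\log m)$, deterministically (Theorem 5 and Corollary 1). In particular, the membership query bound $s^2\log m$ is not tight.

The first and third results spend additional membership queries to save operations, while the fourth makes no such exchange. We prove no new lower bound, and the gap in the number of membership queries is narrowed but not closed.

Several ingredients come from earlier work. Checking a matrix identity with a random vector is due to Freivalds [9], and randomization was applied to equivalence of weighted automata in [12]. Binary search on counterexamples is due to Rivest and Schapire [15]. The matrix formulation and the hypothesis class are from [5]. Testing all short continuations to save equivalence queries appears in [2, 5]. Our Lemma 2 is a linear version of the conformance testing argument of Vasilevskii [16] and Chow [7].

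## 2 Preliminaries

### 2.1 Concept Classes

Fix a field $\mathcal F$ and a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. An *MA of size $s$* is a function
$$f(\sigma_1\cdots\sigma_n)=\beta\Lambda^{(\sigma_1)}\cdots\Lambda^{(\sigma_n)}\gamma^T$$
given by row vectors $\beta,\gamma\in\mathcal F^s$ and $s\times s$ matrices $\Lambda^{(\sigma)}$. An *Extended MA* (EMA) [5] has one more matrix $\hat\Lambda$ and computes $\beta\Lambda^{(\sigma_1)}\hat\Lambda\cdots\Lambda^{(\sigma_n)}\hat\Lambda\gamma^T$. It is thus an MA whose matrices are stored in factored form.

### 2.2 Properties of MA

Let $f$ be an MA of size $s$. A *table of size $\ell$* consists of lists of strings $X=(x_1,\dots,x_\ell)$ and $Y=(y_1,\dots,y_\ell)$, with $y_1=\varepsilon$, such that $N=[f(x_iy_j)]_{i,j}$ is non-singular. Since $N$ is the product of an $\ell\times s$ matrix and an $s\times\ell$ matrix, we have $\ell\le s$.

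For strings $u,v$ define the row $r(u)=(f(uy))_{y\in Y}$ and the column $c(v)=(f(xv))_{x\in X}$. Each can be read with $\ell$ membership queries. Put
$$M^{(\sigma)}=[f(x_i\sigma y_j)]_{i,j},\qquad A^{(\sigma)}=N^{-1}M^{(\sigma)},\qquad A^{(\sigma_1\cdots\sigma_n)}=A^{(\sigma_1)}\cdots A^{(\sigma_n)}.$$
We never compute $A^{(\sigma)}$ itself. To multiply by it, we multiply by its two factors.

Let $e_y$ be the unit column vector indexed by $y\in Y$. The *hypothesis* of the table is
$$h(w)=r(\varepsilon)A^{(w)}e_\varepsilon .$$
As $e_\varepsilon=N^{-1}c(\varepsilon)$, this is the EMA with $\beta=r(\varepsilon)N^{-1}$, $\Lambda^{(\sigma)}=M^{(\sigma)}$, $\hat\Lambda=N^{-1}$ and $\gamma^T=c(\varepsilon)$.

Define the *defect* and the *residual* by
$$D(u,v)=f(uv)-r(u)N^{-1}c(v),\qquad R(u,\sigma)=r(u\sigma)-r(u)A^{(\sigma)}.$$
If $u\in X$ then $r(u)$ is a row of $N$, so $D(u,v)=0$. From $M^{(\sigma)}e_y=c(\sigma y)$ we get
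$$R(u,\sigma)e_y=D(u,\sigma y).\tag{1}$$

The next lemma is the usual Schur complement update; compare [5, Lemma 2].

**Lemma 1.** *Suppose $\delta=D(x^*,y^*)\ne0$. Appending $x^*$ to $X$ and $y^*$ to $Y$ gives a table, whose matrix $\hat N$ and defect $\hat D$ satisfy*
$$\hat N^{-1}=\begin{pmatrix}N^{-1}&0\\0&0\end{pmatrix}+\frac1\delta\begin{pmatrix}N^{-1}c(y^*)\\-1\end{pmatrix}\begin{pmatrix}r(x^*)N^{-1}&-1\end{pmatrix},\tag{2}$$
$$\hat D(u,v)=D(u,v)-D(u,y^*)D(x^*,v)/\delta.\tag{3}$$

*Proof.* We have
$$\hat N=\begin{pmatrix}N&c(y^*)\\r(x^*)&f(x^*y^*)\end{pmatrix}.$$
Multiplying the two summands of (2) on the left by $\hat N$ gives
$$\begin{pmatrix}I&0\\r(x^*)N^{-1}&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\-r(x^*)N^{-1}&1\end{pmatrix},$$
whose sum is the identity. Now multiply (2) by the new row of $u$ on the left and by the new column of $v$ on the right. The result is $r(u)N^{-1}c(v)+D(u,y^*)D(x^*,v)/\delta$, which proves (3). ∎

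We call this step *extending the table by $(x^*,y^*)$*. By (1), every non-zero residual supplies an extension.

There are fewer than $s$ extensions in a run. So maintaining $N^{-1}$ and the hypothesis takes $O(|\Sigma|s^2)$ membership queries and $O(s^3)$ operations in total. We call this the *basic cost*. If ordinary MA hypotheses are required, (2) also updates each $M^{(\sigma)}N^{-1}$ in $O(s^2)$ operations, adding $O(|\Sigma|s^3)$ in total.

### 2.3 The Learning Model

A *membership query* on $w$ returns $f(w)$. An *equivalence query* on $h$ either confirms that $h\equiv f$, which ends the run, or returns a string $z$ with $h(z)\ne f(z)$. The teacher may choose $z$ according to all previous queries, but does not see the learner's coins. We assume that $s\ge 2$ and that all counterexamples have length at most $m$, where $m\ge2$. Logarithms are to base 2.

As in [5], a query counts as one step regardless of its length. Answers are stored, so no membership query is repeated. Tests for zero count as arithmetic operations. Our randomized learners never output a wrong hypothesis, and their query bounds hold on every run. Only the bound on operations is in expectation.

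Fix a constant $2<\omega<3$ such that $n\times n$ matrices over $\mathcal F$ can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.38$ [8]. By cutting into square blocks, an $n\times n$ matrix can be multiplied by $b$ vectors in
$$O(n^2b^{\omega-2})\text{ operations if }b\le n,\qquad O(bn^{\omega-1})\text{ operations if }b\ge n.\tag{4}$$

## 3 The Algorithm and Its Analysis

This section gives the main algorithm. It does not use fast matrix multiplication and needs to know neither $s$ nor $m$.

### 3.1 The Learning Algorithm for MA

All our learners start with an equivalence query on the zero function. A counterexample $x_1$ gives the table $X=(x_1)$, $Y=(\varepsilon)$.

At each later stage the learner submits the hypothesis of its table. Let $z=\sigma_1\cdots\sigma_n$ be the counterexample, and write $z_i=\sigma_1\cdots\sigma_i$. The learner does the following.

1. Read $r(z_0),\dots,r(z_n)$ with membership queries.
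2. Choose a uniformly random column $p\in\{0,1\}^\ell$. For each distinct letter $\sigma$ of $z$, compute $q_\sigma=N^{-1}(M^{(\sigma)}p)$.
3. For $i=1,\dots,n$, compute $t_i=r(z_i)p-r(z_{i-1})q_{\sigma_i}$. If all $t_i$ are zero, return to step 2.
4. Take the least $i$ with $t_i\ne0$ and compute $R(z_{i-1},\sigma_i)$. Let $y$ index its first non-zero entry. Extend the table by $(z_{i-1},\sigma_iy)$.

### 3.2 Correctness of the Algorithm

**Fact 1.** *If $h(z)\ne f(z)$, then $R(z_{i-1},\sigma_i)\ne0$ for some $i$.*

*Proof.* Otherwise induction gives $r(z_i)=r(\varepsilon)A^{(z_i)}$ for every $i$. Then $f(z)=r(z)e_\varepsilon=h(z)$. ∎

**Fact 2.** *For a non-zero row $\rho\in\mathcal F^\ell$ and a uniform $p\in\{0,1\}^\ell$, we have $\Pr[\rho p=0]\le1/2$.*

*Proof.* Choose $j$ with $\rho_j\ne0$ and fix the other coordinates of $p$. The two choices of $p_j$ give different values of $\rho p$. ∎

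By definition, $t_i=R(z_{i-1},\sigma_i)p$. Hence each execution of steps 2 and 3 reaches step 4 with probability at least $1/2$. The residual computed there is non-zero, so the extension is valid by (1) and Lemma 1. Every counterexample therefore enlarges the table. Since its size cannot exceed $s$, some equivalence query is answered positively.

### 3.3 The Complexity of the Algorithm

For comparison, we state the bound of Bisht, Bshouty and Mazzawi.

**Theorem 1 ([5, Theorem 3]).** *Over any field, an MA of size $s$ can be learned with EMA hypotheses using $s+1$ equivalence queries, $O((|\Sigma|+\log m)s^2)$ membership queries and $O(ms^3)$ arithmetic operations.*

From now on let $d=\min(|\Sigma|,m)$. This bounds the number of distinct letters in a counterexample.

**Theorem 2.** *Over any field, an MA of size $s$ can be learned with EMA hypotheses using at most $s+1$ equivalence queries, $O((|\Sigma|+m)s^2)$ membership queries and an expected*
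$$O(ms^2+ds^3)$$
*arithmetic operations.*

The arithmetic bound never exceeds that of Theorem 1. For a fixed alphabet and $m\ge s$ it is $O(ms^2)$, the cost of the standard evaluation of the target on a single string of length $m$. For example, when $m=\Theta(s)$ the total of queries and operations falls from $O(s^4)$ to $O(s^3)$. This contradicts no lower bound: the optimality argued in [5] is a comparison with evaluating all the counterexamples.

*Proof.* There is one initial equivalence query and at most one for each table size. In a stage, step 1 takes $O(ms)$ membership queries and no arithmetic. Step 2 takes $O(ds^2)$ operations and step 3 takes $O(ms)$. Whatever the history, these two steps are executed at most twice in expectation, because $p$ is drawn after $z$ is received. Step 4 takes $O(s^2)$ operations. Sum over fewer than $s$ stages and add the basic cost. ∎

## 4 Arithmetic Complexity for Large Alphabets

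When $d$ is close to $m$, step 2 uses up the saving. We recover a polynomial saving by keeping the same random vectors for many stages.

**Theorem 3.** *Over any field, an MA of size $s$ can be learned with EMA hypotheses using at most $s+1$ equivalence queries, $O((|\Sigma|+m)s^2)$ membership queries and an expected*
$$O\big(((|\Sigma|+m)s^2+ds^\omega+d^{\omega-2}s^3)\log s\big)$$
*arithmetic operations.*

If $m\ge s^\epsilon$ and $|\Sigma|\le ms^{1-\epsilon}$, this is $O(ms^{3-\delta})$ for some $\delta=\delta(\epsilon)>0$. If $m\le|\Sigma|$, both query bounds equal those of Theorem 1. For instance, when $|\Sigma|=m=s$ the operations fall from $O(s^4)$ to $O(s^{3.38}\log s)$ with the same query bounds.

*Proof.* Divide the run into phases. Phase $j$ consists of the stages with $\lambda\le\ell<2\lambda$, where $\lambda=2^j$. At its start, draw $\kappa=2j+1$ independent uniform vectors $p_1,\dots,p_\kappa\in\{0,1\}^{2\lambda}$. With a table of size $\ell$ we use their first $\ell$ coordinates.

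We maintain $M^{(\sigma)}p_a$ for all $\sigma\in\Sigma$ and $a\le\kappa$. Each such vector takes $O(\lambda^2)$ operations to initialize. An extension only appends a row and a column to $M^{(\sigma)}$, so it is updated in $O(\lambda)$ operations. The total for the phase is $O(\kappa|\Sigma|\lambda^2)$.

Given a counterexample $z$, perform step 1. For each $a$, multiply $N^{-1}$ by the at most $d$ vectors $M^{(\sigma)}p_a$ with $\sigma$ in $z$, using (4). Then compute all the values $R(z_{i-1},\sigma_i)p_a$ as in step 3. Perform step 4 at the least $i$ for which one of them is non-zero. Over the phase this costs
$$O\big(\kappa(m\lambda^2+d\lambda^\omega+d^{\omega-2}\lambda^3)\big).$$
If all the values vanish, we use a *fallback*: compute every residual directly, in $O(m\lambda^2)$ operations, and use the first non-zero one. By Fact 1 the learner is always correct, and its query bounds are those of Theorem 2.

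It remains to bound the cost of fallbacks, bearing in mind that the teacher is adaptive. Fix the history before the phase and any coins of the teacher. Consider the *ideal run* of the phase, in which the learner always selects the first non-zero residual and its first non-zero entry. This run does not depend on $p_1,\dots,p_\kappa$, and it selects at most $\lambda$ residuals. By Fact 2, the probability that one of them is orthogonal to all the $p_a$ is at most $\lambda2^{-\kappa}=1/(2\lambda)$.

Suppose this does not happen. By induction on the stages, the real learner asks the same queries, receives the same counterexamples and selects the same residuals as in the ideal run. So it uses no fallback. In the remaining case, the fallbacks of the phase cost $O(m\lambda^3)$. Their expected cost is therefore $O(m\lambda^2)$.

Summing over the powers of two $\lambda\le s$ and adding the basic cost proves the theorem. ∎

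## 5 Deterministic Arithmetic Complexity

Membership queries can also save operations without randomness. Reading the rows of a few prefixes breaks one long evaluation into short independent ones, which can be batched.

**Theorem 4.** *Let $b$ be a given integer with $1\le b\le\min(s,m/|\Sigma|)$. Over any field, an MA of size $s$ can be learned deterministically with EMA hypotheses using at most $s+1$ equivalence queries, $O((b|\Sigma|+\log m)s^2)$ membership queries and*
$$O(ms^3/b^{3-\omega})$$
*arithmetic operations.*

When $m\ge|\Sigma|s$, the choice $b=s$ gives $O(ms^\omega)$. For a fixed alphabet and $0<\epsilon<1$, a value $b=\Theta(\min(m,s)^\epsilon)$ keeps within the $O(m^\epsilon s^{2+\epsilon})$ membership queries of [5, Lemma 3]. The saving is then a power of $\min(m,s)$, where that lemma saves a factor $\log(ms)$.

*Proof.* Put $B=b|\Sigma|\le m$. Cut the counterexample as $z=w_1\cdots w_B$, where the pieces may be empty and have length at most $L=\lceil|z|/B\rceil\le2m/B$. Let $u_j=w_1\cdots w_j$. Read $r(u_0),\dots,r(u_B)$ with $O(Bs)$ membership queries.

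We compute the $B$ vectors $r(u_{j-1})A^{(w_j)}$ together in $L$ steps, advancing each unfinished vector by one letter per step. In each step, group the vectors by their next letter and split each group into batches of size $b$, with at most one smaller batch. There are at most $B/b+|\Sigma|=2|\Sigma|$ batches. By (4), multiplying a batch by $N^{-1}$ and then by $M^{(\sigma)}$ costs $O(s^2b^{\omega-2})$. All the steps together cost
$$O(L|\Sigma|s^2b^{\omega-2})=O(ms^2/b^{3-\omega}).$$

Some $j$ satisfies $r(u_{j-1})A^{(w_j)}\ne r(u_j)$, since otherwise $r(\varepsilon)A^{(z)}=r(z)$ and $h(z)=f(z)$. We find it in $O(Bs)=O(ms)$ operations.

Next compute $r(u_{j-1})A^{(v)}$ for every prefix $v$ of $w_j$, in $O(Ls^2)$ operations. This vector equals $r(u_{j-1}v)$ for $v=\varepsilon$ and differs from it for $v=w_j$. Binary search with $O(s\log m)$ membership queries finds consecutive prefixes $v$ and $v\sigma$ with equality at the first and inequality at the second. Then $R(u_{j-1}v,\sigma)\ne0$, and we extend the table.

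Since $b\le\min(s,m)$, each of $ms$, $Ls^2$ and $s^2$ is $O(ms^2/b)$. Summing over the stages and adding the basic cost completes the proof. ∎

## 6 Improving All Three Resources

In [5, Section 7], each counterexample is made to yield $k$ extensions, at a price of $O(|\Sigma|msk)$ membership queries. We show that a single halving search, with $O(s\log m)$ membership queries, is enough.

**Theorem 5.** *Let $k\ge1$ be a given integer. Over any field, an MA of size $s$ can be learned deterministically with EMA hypotheses using at most $2+(s-1)/k$ equivalence queries,*
$$O\Big(|\Sigma|^ks^2+\frac{s^2\log m}{k}\Big)$$
*membership queries and*
$$O\Big(|\Sigma|^ks^3+\frac{ms^3}{k}\Big)$$
*arithmetic operations.*

### 6.1 The Algorithm

Let $X^+=X\cup\{\varepsilon\}$. A triple $(x,w,y)\in X^+\times\Sigma^*\times Y$ is *wrong* for the table if
$$f(xwy)\ne r(x)A^{(w)}e_y.$$
Thus $z$ is a counterexample exactly when $(\varepsilon,z,\varepsilon)$ is wrong. The table is *$k$-closed* if no wrong triple has $|w|\le k$. Equivalently, $r(x\tau)=r(x)A^{(\tau)}$ whenever $x\in X^+$ and $|\tau|\le k$.

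To *close* the table, we extend it by $(x\tau,\sigma y)$ as long as $D(x\tau,\sigma y)\ne0$ for some $x\in X^+$, $|\tau|<k$, $\sigma\in\Sigma$ and $y\in Y$. When this stops, all the residuals $R(x\tau,\sigma)$ vanish by (1). Induction on $|\tau|$ shows that the table is then $k$-closed.

The learner closes its initial table and submits only hypotheses of $k$-closed tables. Suppose it receives a counterexample $z$ when the table has size $\ell_0$. It sets $(x,w,y)=(\varepsilon,z,\varepsilon)$ and repeats the following steps.

1. Write $w=uv$ with $|u|=\lfloor|w|/2\rfloor$. If $D(xu,vy)\ne0$, extend the table by $(xu,vy)$ and close it.
2. If the table has size at least $\ell_0+k$, leave the loop and ask the next equivalence query.
3. In the current table, compare $r(xu)$ with $r(x)A^{(u)}$. If they differ at $y'\in Y$, replace the triple by $(x,u,y')$. Otherwise find $x'\in X$ at which $c(vy)$ and $NA^{(v)}e_y$ differ, and replace the triple by $(x',v,y)$.

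The search is not restarted when the table changes. The following lemma is what allows this.

**Lemma 2.** *Let $T$ and $T'$ be $k$-closed tables, where $T'$ is obtained from $T$ by fewer than $k$ extensions. Then every triple that is wrong for $T$ is wrong for $T'$.*

*Proof.* Unprimed symbols refer to $T$ and primed symbols to $T'$. For $0\le j\le k$ let
$$W_j=\operatorname{span}\{r'(x\tau): x\in X^+,\ |\tau|\le j\}\subseteq\mathcal F^{\ell'}.$$
Let $\pi$ restrict a row to the coordinates in $Y$, so that $\pi(r'(u))=r(u)$. Since $\pi(W_0)$ contains the rows of $N$, we have $\dim W_0\ge\ell$. Also $\dim W_k\le\ell'<\ell+k$. Hence $W_j=W_{j+1}$ for some $j<k$.

Take a generator $g=r'(x\tau)$ of $W_j$ and a letter $\sigma$. Both tables are $k$-closed and $|\tau\sigma|\le k$. Therefore
$$gA'^{(\sigma)}=r'(x\tau\sigma)\in W_j,\qquad \pi(gA'^{(\sigma)})=r(x\tau\sigma)=\pi(g)A^{(\sigma)}.$$
By linearity, $W_j$ is invariant under every $A'^{(\sigma)}$, and $\pi(gA'^{(\sigma)})=\pi(g)A^{(\sigma)}$ for all $g\in W_j$. Induction on $|w|$ now gives
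$$\pi\big(r'(x)A'^{(w)}\big)=r(x)A^{(w)}$$
for all $x\in X^+$ and all strings $w$. So the two tables predict the same value for $f(xwy)$ whenever $x\in X^+$ and $y\in Y$. ∎

**Fact 3.** *Step 3 can always be carried out, and the loop is left within $\lceil\log m\rceil$ iterations.*

*Proof.* We show that each iteration starts with a $k$-closed table and a triple that is wrong for it. This holds for the first iteration.

Suppose an iteration reaches step 3. The table is still $k$-closed and its size is less than $\ell_0+k$. So step 1 made fewer than $k$ extensions, and the triple is still wrong by Lemma 2. Moreover, $D(xu,vy)=0$ in the current table: either it was zero and the table did not change, or $xu$ now belongs to $X$. If neither comparison in step 3 found a difference, we would have
$$f(xwy)=r(xu)N^{-1}c(vy)=r(x)A^{(u)}A^{(v)}e_y,$$
a contradiction.

A difference at $y'$ means that $(x,u,y')$ is wrong. The row of $N$ indexed by $x'$ is $r(x')$, so a difference at $x'$ means that $(x',v,y)$ is wrong. This proves the invariant.

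After $t$ replacements, $|w|\le\lceil m/2^t\rceil$. A wrong triple of a $k$-closed table has $|w|\ge2$. Hence $t<\log m$. ∎

### 6.2 The Complexity

We first bound the cost of closing.

**Fact 4.** *Over the whole run, closing takes $O(|\Sigma|^ks^2)$ membership queries and $O(|\Sigma|^ks^3)$ operations.*

*Proof.* Let $U=X^+\Sigma^{<k}$ and $V=\Sigma Y$, so that $|U|=O(|\Sigma|^{k-1}s)$ and $|V|\le|\Sigma|s$. We store $D(u,v)$ for all $(u,v)\in U\times V$. Every value of $f$ needed for this is at a string of $X^+\Sigma^{\le k}Y$, for the final lists $X$ and $Y$. This gives the query bound.

For a fixed $u$, the values $D(u,v)$ with $v\in V$ cost $O(s^2+s|V|)$ operations, by first computing $r(u)N^{-1}$. Likewise, for a fixed $v$, the values with $u\in U$ cost $O(s^2+s|U|)$.

At an extension by $(x^*,y^*)$, compute $D(x^*,\cdot)$ and $D(\cdot,y^*)$ in this way. Update each stored entry by (3) in $O(1)$ operations. Then compute the $O(|\Sigma|^{k-1})$ new rows and the $|\Sigma|$ new columns directly, and scan for a non-zero entry. This takes $O(|\Sigma|^ks^2)$ operations per extension, and the same bound covers initialization. ∎

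*Proof of Theorem 5.* By Fact 3, each counterexample after the first enlarges the table by at least $k$. So there are at most $(s-1)/k$ of them. Adding the first and the last equivalence query gives the stated count.

Apart from extending and closing, an iteration takes $O(s)$ membership queries and $O(|w|s^2)$ operations. The lengths $|w|$ decrease geometrically. A counterexample therefore costs $O(s\log m)$ membership queries and $O(ms^2)$ operations. Multiply by $(s-1)/k$, and add Fact 4 and the basic cost. ∎

**Corollary 1.** *Suppose that the learner is given $m$ and that $\log m\ge|\Sigma|^2$. Let*
$$k=\left\lfloor\frac{\log\log m}{2\log|\Sigma|}\right\rfloor.$$
*Then an MA of size $s$ can be learned deterministically using at most $2+(s-1)/k$ equivalence queries, $O(s^2(\log m)/k)$ membership queries and $O(ms^3/k)$ arithmetic operations.*

*Proof.* We have $1\le k\le|\Sigma|^k\le\sqrt{\log m}$. Hence $|\Sigma|^k\le(\log m)/k\le m/k$, and Theorem 5 gives the bounds. ∎

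Lemma 2 also lets the algorithm of Section 3 work with few equivalence queries.

**Theorem 6.** *Let $k\ge1$ be a given integer. Over any field, an MA of size $s$ can be learned with EMA hypotheses using at most $2+(s-1)/k$ equivalence queries, $O((|\Sigma|^k+m)s^2)$ membership queries and an expected $O(ms^2+|\Sigma|^ks^3)$ arithmetic operations.*

*Proof.* Close the initial table. Given a counterexample $z$, perform steps 1–4 of Section 3.1 and close the table. As long as the table has grown by less than $k$ since $z$ was received, Lemma 2 shows that $z$ is still a counterexample. We then repeat with the same $z$, without an equivalence query.

Each counterexample after the first thus yields at least $k$ extensions. Steps 1–4 are performed fewer than $s$ times in all, so their cost is bounded as in Theorem 2. Fact 4 bounds the cost of closing, and $d\le|\Sigma|^k$. ∎

For a fixed alphabet and $m\ge s^{1+\epsilon}$, take $k=\lceil\epsilon\log s/\log|\Sigma|\rceil$. The learner then asks $O(s/\log s)$ equivalence queries, the order of the lower bound in [5, Theorem 6]. Its membership queries and expected arithmetic operations are both $O(ms^2)$. For this number of equivalence queries, the arithmetic bound of [5, Theorem 7] is at least of order $ms^3$.

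## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2), 87–106, 1987.
2. J. L. Balcázar, J. Díaz, R. Gavaldà, O. Watanabe. A note on the query complexity of learning DFA. *ALT 92*, 53–62, 1992.
3. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 506–530, 2000.
4. F. Bergadano, S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM J. Comput.*, 25(6), 1268–1280, 1996.
5. L. Bisht, N. H. Bshouty, H. Mazzawi. On optimal learning algorithms for multiplicity automata. *COLT 2006*, LNAI 4005, 184–198, 2006.
6. D. Chistikov, R. Piórkowski, N. Rino, B. van der Merwe. Evaluating weighted automata: From the Boolean semiring to finite fields. arXiv:2607.00742, 2026.
7. T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Trans. Software Engineering*, 4(3), 178–187, 1978.
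8. D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Computation*, 9, 251–280, 1990.
9. R. Freivalds. Probabilistic machines can use less running time. *IFIP Congress*, 839–842, 1977.
10. Jin. A note on NFA acceptance. arXiv:2612.28350, 2026.
11. A. Kaznatcheev, P. Panangaden. Weighted automata are compact and actively learnable. arXiv:2011.10498, 2020.
12. S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter, J. Worrell. On the complexity of equivalence and minimisation for Q-weighted automata. arXiv:1302.2818, 2013.
13. I. Marušić, J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. arXiv:1405.0514, 2014.
14. H. Ohnishi, H. Seki, T. Kasami. A polynomial time learning algorithm for recognizable series. *IEICE Trans. Information and Systems*, E77-D, 1077–1085, 1994.
15. R. L. Rivest, R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2), 299–347, 1993.
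16. M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics*, 9(4), 653–665, 1973.
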